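# How Efficient Are Oblique Cuts? Sharp Size Bounds for Binary Space Partitioning Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary Space Partitioning (BSP) forests cut along two features at a time, with the aim of using fewer cuts than axis-aligned forests. We determine how many fewer. Let $f$ be a piecewise Lipschitz function on $[0,1]^d$ with a jump across a closed $C^2$ surface, and let each cut use at most $k<d$ features. The smallest tree with squared error $\varepsilon$ has order
$$\varepsilon^{-(d+\lceil d/k\rceil-2)/2}$$
leaves, for every such $f$. Averaging does not reduce this number. It remains necessary per tree in an infinite forest with bounded leaf values, even if each tree has its own linear coordinates. The same exponent governs the total weight of boosted ensembles of short rules, and it extends to general families of cut directions through their rank. We attain the bound with a one-pass algorithm that stores no datapoints, and we find the exact exponent of the online regret under the BSP-Tree Process prior.

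## 1 Introduction

The BSP-Tree Process (Fan et al., 2018, 2019) partitions a feature space by hyperplanes that involve two coordinates each. It lies between the Mondrian process (Roy and Teh, 2009), whose cuts involve one coordinate, and random tessellation processes (Ge et al., 2019), whose cuts are unrestricted. Cuts on a few features are also used in Forest-RC (Breiman, 2001), sparse projection forests (Tomita et al., 2020) and bivariate trees (Kairgeldin and Carreira-Perpiñán, 2024).

The case for these methods is *cut efficiency*, meaning equal accuracy from fewer cuts. Fan et al. (2020) present it as a main advantage of their online BSP-Forest and support it by experiments. The convergence rate they prove, however, is the one already known for Mondrian forests. This leaves three questions. (1) *Size:* how many leaves do two-feature cuts save, and how many more would unrestricted cuts save? (2) *Ensembles:* can averaging, rotating or boosting trees make up for restricted cuts? (3) *Learning:* can the saving be obtained online from noisy labels?

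We answer these questions for regression functions with a jump along a curved surface. The answers depend on one integer $m$, the number of allowed normal vectors needed to add up to an arbitrary vector. For the BSP-Tree Process, $m=\lceil d/2\rceil$.

| Cuts | $m$ | Leaves for squared error $\varepsilon$ | Time-averaged posterior risk, up to logarithms |
|---|---|---|---|
| One feature (Mondrian) | $d$ | $\varepsilon^{-(d-1)}$ | $n^{-1/d}$ |
| Two features (BSP) | $\lceil d/2\rceil$ | $\varepsilon^{-(d+\lceil d/2\rceil-2)/2}$ | $n^{-2/(d+\lceil d/2\rceil)}$ |
| Unrestricted | $1$ | $\varepsilon^{-(d-1)/2}$ | $n^{-2/(d+1)}$ |

*Table 1: Matching upper and lower bounds. When $m=1$ the target is piecewise constant.*

In every dimension, allowing a second feature closes at least half of the gap between the size exponents of axis-aligned and unrestricted trees. For $d\ge3$ it never closes the whole gap.

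## 2 The BSP-Tree Process and Cut Dictionaries

Let $d\ge2$ and $\Omega=[0,1]^d$. We write $|\cdot|$ for Euclidean norm and for volume, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Positive constants $c,C,\varepsilon_0$ may depend on the dimension, the allowed cuts, the target and any parameters declared fixed.

A *dictionary* is a set $\mathcal A\subset\mathbb R^d$ that contains the coordinate vectors and is closed under multiplication by real scalars. Put
$$\Sigma_r=\{g_1+\dots+g_r: g_j\in\mathcal A\},\qquad \Sigma_0=\{0\}.$$
We say that $\mathcal A$ has *rank* $m$ if:

- **(R1)** every $v\in\mathbb R^d$ equals $g_1+\dots+g_m$ for some $g_j\in\mathcal A$ with $|g_j|\le C|v|$;
- **(R2)** $\Sigma_{m-1}$ is not dense in $\mathbb R^d$.

Our upper bounds use only (R1), and our lower bounds on size use only (R2). Throughout,
$$s=\frac{d+m-2}{2}.$$

The main example is $\mathcal A_k$, the vectors with at most $k$ nonzero entries, which has rank $\lceil d/k\rceil$. If each cut must stay within one of several prescribed groups of features, the rank is the least number of groups that cover all features. A dictionary with finitely many directions has rank $d$. For $p\times q$ matrix-valued features, cuts with rank-one normals have $m=\min(p,q)$, by the singular value decomposition.

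An *$\mathcal A$-tree* $T$ splits $\Omega$ recursively by tests $g\cdot x\le t$ with $g\in\mathcal A$, and is constant on each leaf. Its number of leaves is $|T|$. A *$B$-bounded forest* is a function $F(x)=\mathbb E\,T(x)$, where $T$ is a random tree with values in $[-B,B]$. The law of $T$ is arbitrary and may depend on the target. The *size* of the forest is $\mathbb E|T|$, the mean number of leaves per tree. A sum of $M$ trees with values in $[-B,B]$ is an $MB$-bounded forest.

To define the partition process on $\mathcal A_k$, choose $k$ coordinates uniformly, choose $u$ uniformly on their unit sphere, and give $t$ Lebesgue measure. This defines a measure $\Lambda_k$ on hyperplanes $\{u\cdot x=t\}$. Each block is cut independently, at rate equal to the $\Lambda_k$-measure of the hyperplanes that meet it, by a hyperplane drawn from that set. The process stops at a budget $\tau$. Up to the unit of time, $k=1$ is the Mondrian process and $k=d$ is the isotropic tessellation process. By Cauchy's perimeter formula, $k=2$ is the BSP-Tree Process.

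Our targets are *edge functions*
$$f=f_0+f_1\mathbf 1_K .$$
Here $K\subset(0,1)^d$ is a nonempty compact domain with $C^2$ boundary, $f_0$ and $f_1$ are Lipschitz, and $f_1$ has no zero on $\partial K$. When $m=1$ we take $f_0$ and $f_1$ constant. The set $K$ need not be convex or connected.

## 3 Cut Efficiency of BSP-Forests

All proofs are in the appendices.

**Trees and averaged forests:** The main result holds for each individual target.

**Theorem 1.** *Let $\mathcal A$ have rank $m$ and let $f$ be an edge function.*

*(i) For every $\varepsilon\in(0,1)$ there is an $\mathcal A$-tree with $\|T-f\|^2\le\varepsilon$, $\|T\|_\infty\le\|f\|_\infty$ and*
$$|T|\le C\varepsilon^{-s}.$$
*Its depth is $O(\log(2/\varepsilon))$, and each leaf is an intersection of at most $2d+2m$ half-spaces with normals in $\mathcal A$.*

*(ii) For every $\varepsilon>0$ and $B\ge1$, each $B$-bounded forest of $\mathcal A$-trees with $\|F-f\|^2\le\varepsilon$ satisfies*
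$$\mathbb E|T|\ge cB^{-3d}\varepsilon^{-s}.$$

*(iii) For $\mathcal A=\mathcal A_k$, part (ii) still holds if each tree takes its normals from $A^{\top}\mathcal A_k$, where the invertible matrix $A$ may vary arbitrarily from tree to tree.*

Part (iii) covers forests that transform the features separately for each tree, such as rotation ensembles (Rodríguez et al., 2006; Blaser and Fryzlewicz, 2016). An average of rotated axis-aligned trees still needs order $\varepsilon^{-(d-1)}$ leaves per tree, polynomially more than one BSP-Tree.

**Why the rank appears:** Cut a leaf by a level surface of a convex function, at height $t$ above its minimum on the leaf. The resulting cap has diameter $O(\sqrt t)$. The restriction on normals forces it to have width $O(t)$ in $m$ independent directions.

**Lemma 1.** *(Cap volume) Let $U$ be a convex body and let $G$ be $C^2$ near $U$, with $\nabla^2G\succeq\kappa I$ on $U$ for some $\kappa>0$. Let $P$ be a closed polyhedron that meets $U$, with normals in a set $\mathcal A$ closed under scalar multiplication. Let $x^*$ minimize $G$ on $P\cap U$, and put*
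$$t_0=G(x^*),\qquad v(t)=|P\cap U\cap\{G\le t\}|.$$

*(a) The cap $P\cap U\cap\{G\le t_0+t\}$ lies within distance $\sqrt{2t/\kappa}$ of $x^*$.*

*(b) If $x^*\in\operatorname{int}U$ and $\operatorname{dist}(\nabla G(x^*),\Sigma_{m-1})\ge\eta>0$, then*
$$v(t_0+t)\le C(d,\kappa)\,\eta^{-m}\,t^{(d+m)/2}.$$

*(c) The function $v^{1/d}$ is concave on $[t_0,\infty)$.*

To handle forests, we compare thin shells on the two sides of a convex part of $\partial K$. By (c), a leaf that reaches deep into $K$ cannot hold much more of the outer shell than of the inner one. By (b), the other leaves hold little of either shell. Hence a small tree is nearly orthogonal to the difference of the two shell indicators. This property is preserved by averaging.

**Boosted ensembles:** A sum of a growing number of trees needs a different argument. A *rule of length $D$* is the indicator of an intersection of at most $D$ half-spaces with normals in $\mathcal A$. Any sum of trees of depth at most $D$ is a linear combination of such rules.

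**Theorem 2.** *Let $\mathcal A$ have rank $m$, let $f$ be an edge function, and let $F=\sum_{j=1}^Jc_j\mathbf 1_{P_j}$ be a combination of rules with $\|F-f\|^2\le\varepsilon\le\varepsilon_0$.*

*(i) If $\partial K$ is $C^\infty$ and the rules have length $D\ge1$, then $\sum_j|c_j|\ge cD^{-2d}\varepsilon^{-s}$.*

*(ii) If $\mathcal A=\mathcal A_k$ with $k<d$, then $J\ge c\varepsilon^{-(m-1)}$, whatever the weights and lengths.*

*(iii) If $\mathcal A=\mathcal A_2$ and $f$ is the indicator of a ball, then such an $F$ exists with $J=O(\varepsilon^{-(m-1)})$, weights $\pm1$ and lengths $O(\varepsilon^{-1/2})$.*

By Theorem 1(i), part (i) is sharp for each fixed $D\ge2d+2m$. It also shows that summing any number of trees of polylogarithmic depth and bounded values cannot improve the exponent of the total number of leaves. For axis-aligned rules, $m-1=s$, so (ii) gives this conclusion with no restrictions.

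Part (iii) shows that some restriction on length is needed in general. That ensemble uses $O(\varepsilon^{-(m-1/2)})$ cuts in total, which is $o(\varepsilon^{-s})$ for $d\ge4$.

**Smooth targets:** The rank also determines the efficiency of a single tree when there is no jump.

**Theorem 3.** *Let $\mathcal A$ have rank $m$, and let $f\in C^2(\Omega)$ have a nondegenerate local extremum in $(0,1)^d$. As $\delta\to0$, the smallest $\mathcal A$-tree with $\|T-f\|\le\delta$ has order $\delta^{-(d+m)/2}$ leaves.*

**Online learning:** Let $(X_i,Y_i)$ be independent, with $X_i$ uniform on $\Omega$ and $Y_i\mid X_i\sim\mathcal N(f(X_i),\sigma^2)$ for a fixed $\sigma>0$. The online BSP-Forest of Fan et al. (2020) builds its partitions without the labels, so its regression estimate is linear in them. The following bound, which is of a classical kind, applies to it for every budget sequence.

**Proposition 1.** *Let $\widehat f_n(x)=\sum_{i\le n}w_i(x)Y_i$, where the weights depend only on the features and on independent randomness. For all large $n$, there is a ball $K$ of radius $1/10$ centred in $[1/5,4/5]^d$ such that, for $f=\mathbf 1_K$,*
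$$\mathbb E\|\widehat f_n-f\|^2\ge cn^{-1/(d+1)}.$$

Algorithm 1 uses the labels to place the cuts. It calls the staircase construction of Lemma 2 in Appendix B, which imitates an arbitrary hyperplane by allowed cuts.

> **Algorithm 1** EdgeTree$(n,k)$
>
> 1. Put $m=\lceil d/k\rceil$. Split $\Omega$ into dyadic cubes $Q$ of side $h\asymp n^{-1/(d+m)}$, with centres $y_Q$. Write $u=(x-y_Q)/h$ and $p(u)=(d-|u|^2)_+$.
> 2. During the first $n_1=\lfloor n/2\rfloor$ arrivals, with $u_i=(X_i-y_Q)/h$, accumulate
> $$a_Q=\frac1{n_1h^d}\sum_iY_i\,\nabla p(u_i),\qquad b_Q=\frac1{n_1h^d}\sum_iY_i\,\operatorname{div}(up)(u_i).$$
> 3. If $|a_Q|^2\ge h$, refine $Q$ by the staircase for the hyperplane $\{a_Q\cdot u=b_Q\}$.
> 4. During the remaining arrivals, keep the mean label in each leaf. Empty leaves predict $0$.

**Theorem 4.** *Let $k<d$ and let $f$ be an edge function. Algorithm 1 returns an $\mathcal A_k$-tree $\widehat T_n$ with*
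$$\mathbb E\|\widehat T_n-f\|^2\le Cn^{-2/(d+m)},\qquad \mathbb E|\widehat T_n|\le Cn^{1-2/(d+m)}.$$
*It stores $O(|\widehat T_n|)$ numbers and takes expected amortized time $O(\log n)$ per datapoint.*

The constants are uniform over the balls in Proposition 1. By Theorem 1(ii) and Jensen's inequality, no uniformly bounded forest with this risk has expected size of smaller order. Restarting at powers of two, and predicting with the last completed tree, removes the need to know $n$.

**Posterior regret:** The other natural way to use the labels is Bayesian updating. Fix $\tau>0$, $M\ge1$ and $B\ge\max(1,\|f\|_\infty)$. Let the prior $\Pi$ be the law of a sum of $M$ independent trees, each drawn from the process on $\mathcal A_k$ with budget $\tau$ and given independent uniform leaf values in $[-B,B]$. Let $\widehat f_i$ be the posterior mean after $i$ datapoints. The expected cumulative excess square loss is
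$$R_n=\sum_{i=0}^{n-1}\mathbb E\|\widehat f_i-f\|^2.$$

**Theorem 5.** *For $1\le k\le d$, every edge function $f$ and all large $n$,*
$$c\,n^{1-2/(d+m)}(\log n)^{-2}\le R_n\le C\,n^{1-2/(d+m)}\log n .$$

Thus the BSP prior is polynomially better than the Mondrian prior on each such target. For $d\ge3$, it is polynomially worse than the isotropic prior on each piecewise constant one.

## 4 Related Work

Mourtada et al. (2020) proved minimax rates over Hölder classes for Mondrian forests. O'Reilly and Tran (2021) extended them to general distributions of cut directions, with the same exponents. O'Reilly (2024) showed a gain for multi-index models when the cut directions approach the relevant subspace, together with a lower bound for axis-aligned Mondrian trees. Cattaneo et al. (2022) gave oracle inequalities for oblique CART on ridge expansions, and Tan et al. (2021) gave lower bounds for axis-aligned trees on additive models. Our separations need no low-dimensional or additive structure, and they hold however the trees are chosen.

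For single trees, the exponents at the two extremes are known. Axis-aligned dyadic trees use order $\varepsilon^{-(d-1)}$ cells for a boundary (Scott and Nowak, 2006). The order $\varepsilon^{-(d-1)/2}$ is that of polytope approximation (Dudley, 1974) and, in the plane, of wedgelets (Donoho, 1999). The closest result is due to Davydov (2012), extended by Davydov et al. (2019): piecewise constants on $N$ unrestricted convex cells saturate at order $N^{-2/(d+1)}$. This is essentially the case $m=1$ of Theorem 3, and our upper bounds adapt his idea of slicing small cubes along the gradient. To our knowledge, the intermediate exponents and the matching lower bounds for ensembles are new.

Several tools are borrowed. Repeated use of Stokes' formula over the faces of a polytope is a standard way to treat its Fourier transform (Diaz et al., 2016). Locating an edge from local moments is an idea from image processing (Lyvers et al., 1989). The weakness of linear estimators at edges is well known (Korostelev and Tsybakov, 1993; Imaizumi and Fukumizu, 2019), and we claim no novelty for Proposition 1. The upper bound in Theorem 5 uses the relative entropy argument found in Yang and Barron (1999). Upper bounds on posterior rates for axis-aligned trees and forests were obtained by Ročková and van der Pas (2020).

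## 5 Conclusion & Future Work

The efficiency of a family of cuts is determined by its rank. Two-feature cuts give a polynomial saving over axis-aligned cuts in every dimension. At a jump, no averaging of bounded rotated trees and no linear combination of axis-aligned trees can match it. The saving can be obtained in one pass over the data.

Our bounds concern square loss, and we have not tracked how the constants grow with $d$. They apply to classification by one tree, but not to a thresholded ensemble, since a majority vote can be much smaller than an equivalent tree (Komusiewicz et al., 2023). The rates in Theorem 5 belong to the stated priors and are not lower bounds for all estimators. The least total number of cuts in a signed ensemble of unrestricted depth remains open for $1<k<d$.

## A Proof of Lemma 1

For $x\in P\cap U$, strong convexity and optimality give
$$G(x)-t_0\ge\nabla G(x^*)\cdot(x-x^*)+\tfrac\kappa2|x-x^*|^2,\qquad \nabla G(x^*)\cdot(x-x^*)\ge0 .$$
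This proves (a), and shows that $\nabla G(x^*)\cdot(x-x^*)\le t$ on the cap.

If $x^*\in\operatorname{int}U$, the second inequality holds on all of $P$. By Farkas' lemma and Carathéodory's theorem for cones,
$$\nabla G(x^*)=g_1+\dots+g_d,\qquad g_j\in\mathcal A,\qquad g_j\cdot(x-x^*)\ge0\ \text{ on }P,$$
where some $g_j$ may be zero. Therefore $0\le g_j\cdot(x-x^*)\le t$ on the cap for every $j$.

A subspace $L$ spanned by fewer than $m$ of the $g_j$ lies in $\Sigma_{m-1}$. So $\nabla G(x^*)$ has distance at least $\eta$ from $L$, and some $g_j$ has distance at least $\eta/d$ from $L$. Choosing vectors one at a time, we obtain $m$ of them that span a parallelotope of $m$-volume at least $(\eta/d)^m$.

The projection of the cap onto their span thus has $m$-volume at most $(dt/\eta)^m$. Its projection onto the orthogonal complement lies in a ball of radius $\sqrt{2t/\kappa}$. Multiplying the two volumes proves (b).

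The sets $P_t=P\cap U\cap\{G\le t\}$, for $t\ge t_0$, are nonempty and satisfy $(1-\theta)P_t+\theta P_{t'}\subset P_{(1-\theta)t+\theta t'}$ for $\theta\in[0,1]$. The Brunn–Minkowski inequality gives (c). ∎

## B Proof of Theorem 1

### B.1 Upper bound

**Lemma 2.** *(Staircase) Let $Q$ be a cube of side $h\le1$, $\nu$ a unit vector and $t\in\mathbb R$. There is an $\mathcal A$-tree partition of $Q$, with $O(h^{1-m})$ leaves and depth $O(\log(2/h))$, in which each leaf lies in $\{\nu\cdot x\le t+mh^2\}$ or in $\{\nu\cdot x\ge t-mh^2\}$. Each leaf is cut from $Q$ by at most $2m-1$ half-spaces.*

*Proof.* Write $\nu=g_1+\dots+g_m$ as in (R1). For each $j<m$, the range of $g_j\cdot x$ on $Q$ has length $O(h)$. Bisect it repeatedly until the pieces have length at most $h^2$. This makes $O(h^{1-m})$ blocks. On each block, $\sum_{j<m}g_j\cdot x$ is within $(m-1)h^2$ of a constant $a$. Cut that block once more, by the test $g_m\cdot x\le t-a$. ∎

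We use two standard properties of a compact $C^2$ domain. Its boundary meets $O(h^{1-d})$ grid cubes of side $h$. Also, within distance $O(h)$ of a point $y\in\partial K$ with outer normal $\nu$, the set $K$ agrees with $\{\nu\cdot(x-y)\le0\}$ outside the slab $|\nu\cdot(x-y)|\le Ch^2$, uniformly in $y$.

Let $h$ be a small power of $1/2$. Subdivide $\Omega$ dyadically, stopping at a cube when its side is $h$ or $f$ is constant on it. For $m\ge2$ there are at most $h^{-d}\le h^{-2s}$ cubes. For $m=1$ only cubes that meet $\partial K$ are subdivided, so there are $O(h^{1-d})=O(h^{-2s})$.

On a cube that misses $\partial K$, predict any value that $f$ takes there. The error is $O(h)$. On a cube that contains a point $y\in\partial K$, apply Lemma 2 to the tangent hyperplane at $y$. Predict $f_0(y)+f_1(y)$ on leaves of the first kind and $f_0(y)$ on the others. Both values are limits of values of $f$. The error is bounded, and it is $O(h)$ outside a set of volume $O(h^{d+1})$.

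Summing over cubes gives
$$\|T-f\|^2\le Ch^2,\qquad |T|\le Ch^{-2s}+Ch^{1-d}h^{1-m}\le Ch^{-2s}.$$
Taking $h$ to be a sufficiently small multiple of $\sqrt\varepsilon$, up to a factor of two, proves (i).

### B.2 A convex patch of the boundary

Let $V$ be the set of unit vectors outside the closure of $\Sigma_{m-1}$. It is open in the sphere, and nonempty by (R2). The outer normal map of $\partial K$ is a $C^1$ map between manifolds of equal dimension. By Sard's theorem it has a regular value $\nu_0\in V$. Let $x_0$ maximize $\nu_0\cdot x$ on $K$, so that the normal at $x_0$ is $\nu_0$.

Take orthonormal coordinates $(z,w)\in\mathbb R^{d-1}\times\mathbb R$ at $x_0$, with $w$ along $\nu_0$. Locally $K=\{w\le-q(z)\}$, where $q\ge0$ and $q(0)=0$. The matrix $\nabla^2q(0)$ is positive semidefinite, and it is invertible because $\nu_0$ is a regular value. Put
$$G(z,w)=e^{w+q(z)}-1,\qquad U=\{|z|\le r_0,\ |w|\le r_0\}.$$
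The Hessian of $G$ at $x_0$ is $\operatorname{diag}(\nabla^2q(0),1)$. Hence, for small $r_0$, we have $U\subset(0,1)^d$ and $K\cap U=U\cap\{G\le0\}$, and there are $\kappa,\eta_0>0$ such that on $U$
$$\nabla^2G\succeq\kappa I,\quad \nabla^2q\succeq\kappa I,\quad q\le r_0/2,\quad|\nabla q|\le1,\quad \operatorname{dist}(\nabla G,\Sigma_{m-1})\ge\eta_0. \tag{1}$$
We also arrange that $f_1$ has one sign and is bounded away from zero on $U$. We decrease $\eta_0<1$ below whenever needed.

Define
$$S_-=U\cap\{-h<G\le0\},\qquad S_+=U\cap\{0<G\le h\},\qquad\psi=\mathbf 1_{S_-}-\mathbf 1_{S_+}.$$
The coordinates $(z,w+q(z))$ preserve volume. For small $h$ they turn $S_-$ and $S_+$ into products of $\{|z|\le r_0\}$ with the intervals $(\log(1-h),0]$ and $(0,\log(1+h)]$. Both intervals have length $h+O(h^2)$. Since $f_0$ is Lipschitz, $\int f_0\psi=O(h^2)$. As $\int f\psi=\int f_0\psi+\int_{S_-}f_1$, for $h\le\eta_0^3$ we get
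$$|S_-|-|S_+|=O(h^2),\qquad\|\psi\|^2\le C_1h,\qquad\Big|\int f\psi\Big|\ge3c_1h. \tag{2}$$

### B.3 Lower bound

**Lemma 3.** *(Two shells) Let $0<\eta\le\eta_0$ and $0<h\le\eta^3$. Every tree allowed in Theorem 1(ii) or (iii) satisfies*
$$\sum_{\text{leaves }P}\Big|\int_P\psi\Big|\le C_2h\left(\eta+\eta^{-2d}h^s|T|\right).$$

*Proof.* Put $\alpha_P=|P\cap S_-|$ and $\beta_P=|P\cap S_+|$. Since the leaves partition $\Omega$,
$$\sum_P|\alpha_P-\beta_P|=2\sum_P(\beta_P-\alpha_P)_++|S_-|-|S_+| .$$
By (2), it suffices to bound the sum on the right. Only leaves with $\beta_P>0$ matter. Apply Lemma 1 to the closed polyhedron defined by the cuts of each such leaf, using the dictionary of the tree. There are three cases.

*Case 1: $t_0\le-h/\eta$.* Lemma 1(c) gives $v(0)>0$ and
$$v(-h)v(h)\le v(0)^2,\qquad v(-h)\ge(1-h/|t_0|)^dv(0)\ge(1-d\eta)v(0).$$
Substitute $v(-h)=v(0)-\alpha_P$ and $v(h)=v(0)+\beta_P$ to obtain
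$$\beta_P-\alpha_P\le\frac{\alpha_P\beta_P}{v(0)}\le d\eta\,\beta_P .$$
These leaves contribute at most $d\eta|S_+|\le C\eta h$ in total.

*Case 2: $t_0>-h/\eta$, $x^*\in\operatorname{int}U$ and $\operatorname{dist}(\nabla G(x^*),\Sigma_{m-1})\ge\eta$.* By Lemma 1(b), each such leaf has
$$\beta_P\le v(h)\le C\eta^{-m}(2h/\eta)^{(d+m)/2}\le C\eta^{-2d}h^{s+1}.$$

*Case 3: all other leaves.* By Lemma 1(a), the set $P\cap S_+$ lies within distance $C\sqrt{h/\eta}\le C\eta$ of $x^*$. These sets are disjoint, so it is enough to show that their union has volume $O(\eta h)$.

Suppose $x^*\in\partial U$. Since $S_+$ stays away from the top and bottom of the cylinder $U$, we have $|z|\ge r_0-C\eta$ on $P\cap S_+$. This part of $S_+$ has volume $O(\eta h)$. In setting (ii), (1) excludes any other possibility.

In setting (iii), the dictionary is $A^\top\mathcal A_k$. Since $(m-1)k<d$, its set $\Sigma_{m-1}$ lies in the union of the $d$ hyperplanes $b_i^\perp$, where $b_i=A^{-1}e_i/|A^{-1}e_i|$. So for each remaining leaf there is an $i$ with $|b_i\cdot\nabla G|\le C\eta$ on $P\cap S_+$. Write $b_i=(b',b'')$ in the coordinates $(z,w)$. The last inequality gives
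$$|b'\cdot\nabla q(z)+b''|\le C\eta .$$
If $|b'|\le1/2$, this is impossible for small $\eta$, because $|\nabla q|\le1$ and $|b''|\ge\sqrt3/2$. Otherwise $b'\cdot\nabla q$ has derivative at least $\kappa/2$ in the direction $b'/|b'|$. By Fubini's theorem, the solutions $z$ then have measure $O(\eta)$. The corresponding part of $S_+$ has volume $O(\eta h)$, uniformly in $A$. ∎

Now let $\|F-f\|^2\le\varepsilon$. Set $h=C_1\varepsilon/c_1^2$ and $\eta=\min(\eta_0,c_1/C_2)/B$.

Suppose first that $h\le\eta^3$. By (2) and the Cauchy–Schwarz inequality, $|\int(F-f)\psi|\le c_1h$, so $|\int F\psi|\ge2c_1h$. Averaging Lemma 3 over the trees gives
$$2c_1h\le BC_2h\left(\eta+\eta^{-2d}h^s\,\mathbb E|T|\right).$$
Since $BC_2\eta\le c_1$, we conclude that $\mathbb E|T|\ge cB^{-2d-1}\varepsilon^{-s}$.

If $h>\eta^3$, then $\varepsilon^{-s}\le CB^{3s}\le CB^{3d}$, and the claim follows from $|T|\ge1$. This proves (ii) and (iii). ∎

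## C Proof of Theorem 2

### C.1 Part (i)

Use the patch of Appendix B.2, where $G$ is now $C^\infty$. Fix $\chi\in C_c^\infty(\operatorname{int}U)$ with $\chi\ge0$ and $\chi(x_0)=1$.

**Lemma 4.** *(Oscillation over a rule) For each rule $\mathbf 1_P$ of length $D$ and each $\lambda\ge1$,*
$$\Big|\int_Pe^{i\lambda G}\chi\Big|\le CD^{2d}\lambda^{-(d+m)/2}.$$

*Proof.* After intersecting with $\Omega$, we may assume that $P$ is a closed $d$-dimensional polytope with $O(D)$ facets, all with normals in $\mathcal A$. A face $E$ of dimension $j$ has $O(D^j)$ subfaces, and $O(D^j)$ chains that descend from it one dimension at a time.

Let $\nabla_E$ and $\operatorname{div}_E$ act along the affine hull $\operatorname{aff}E$. For $a\in C_c^\infty(\operatorname{aff}E\cap\operatorname{int}U)$, put $I_E(a)=\int_Ee^{i\lambda G}a$. Suppose that $\nabla_EG\ne0$ on the support of $a$, and set $W_E=\nabla_EG/|\nabla_EG|^2$. The divergence theorem gives
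$$I_E(a)=\frac1{i\lambda}\Big[\sum_{E'}I_{E'}(a\,W_E\cdot n_{E'})-I_E\big(\operatorname{div}_E(aW_E)\big)\Big]. \tag{3}$$
Here $E'$ runs over the facets of $E$, and $n_{E'}$ is the outer unit normal within $\operatorname{aff}E$. Only unit normals occur, so the estimates below do not depend on the angles of $P$.

*Step 1.* We show that each face $E$ of dimension $j$ satisfies
$$|I_E(a)|\le CD^{2j}\lambda^{-j/2}\|a\|_{C^d}. \tag{4}$$
This is clear for $j=0$. Let $j\ge1$ and $\|a\|_{C^d}\le1$. For each subface $E'\subseteq E$ whose affine hull meets $U$, let $x_{E'}$ minimize $G$ on $\operatorname{aff}E'\cap U$. On that set, strong convexity gives $\nabla G(x)\cdot(x-x_{E'})\ge\frac\kappa2|x-x_{E'}|^2$, and hence
$$|\nabla_{E'}G(x)|\ge\tfrac\kappa2|x-x_{E'}|. \tag{5}$$
Let $Z$ be the set of these $O(D^j)$ minimizers. It contains all vertices of $E$ that lie in $U$.

Mollify the indicator of $\{\operatorname{dist}(\cdot,Z)\le2r\}$ at radius $r$, and call the result $\rho_r$. It equals $1$ within distance $r$ of $Z$, vanishes beyond distance $3r$, and has derivatives of order $l$ bounded by $Cr^{-l}$. Decompose
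$$1=\rho_{\lambda^{-1/2}}+\sum_r(\rho_{2r}-\rho_r),\qquad r=\lambda^{-1/2},\,2\lambda^{-1/2},\,4\lambda^{-1/2},\dots$$
The first term contributes $O(D^j\lambda^{-j/2})$ to $I_E(a)$, by the volume of its support. Terms with $r>\operatorname{diam}U$ vanish on $U$.

Each remaining term is supported where $r\le\operatorname{dist}(\cdot,Z)\le6r$. There, by (5), the derivatives of order $l$ of $W_{E'}$ along $\operatorname{aff}E'$ are $O(r^{-1-l})$. Apply (3) $d$ times, each time to all terms produced so far. Terms at vertices vanish.

A boundary step multiplies the bound on the amplitude by $C/(\lambda r)$, and a divergence step multiplies it by $C/(\lambda r^2)$. In both cases each further derivative still costs a factor $C/r$. A final term with $b$ boundary steps therefore has amplitude $O(r^b(\lambda r^2)^{-d})$, on a set of $(j-b)$-volume $O(D^jr^{j-b})$. There are $O(D^j)$ terms. So scale $r$ contributes $O(D^{2j}r^j(\lambda r^2)^{-d})$, and summing over $r$ proves (4).

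*Step 2.* If $E$ has codimension less than $m$, its normal space is spanned by fewer than $m$ vectors of $\mathcal A$. By (1), $|\nabla_EG|\ge\eta_0$ on $U$. The derivatives of $W_E$ are then bounded uniformly in $E$.

Apply (3) repeatedly to $I_P(\chi)$. Stop a term when it reaches a face of codimension $m$, or after $d$ applications. This leaves $O(D^m)$ terms. A term of the first kind carries at least $m$ factors $\lambda^{-1}$, so by (4) it is $O(D^{2(d-m)}\lambda^{-m-(d-m)/2})$. A term of the second kind is $O(\lambda^{-d})$. Adding them proves the lemma. ∎

Choose a nonzero smooth $\zeta\ge0$ supported in $[1,2]$, and put $\phi(t)=\int\zeta(\omega)\sin(\omega t)\,d\omega$. This is an odd Schwartz function with $\int_0^\infty\phi=\int\zeta(\omega)\omega^{-1}d\omega>0$. Let $\psi_\lambda=\lambda\chi\,\phi(\lambda G)$. By Lemma 4,
$$\Big|\int_{P_j}\psi_\lambda\Big|\le CD^{2d}\lambda^{-s}.$$
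Changing variables to $(z,\lambda G)$ shows that $\|\psi_\lambda\|^2\le C\lambda$. With dominated convergence, it also shows that as $\lambda\to\infty$,
$$\int f\psi_\lambda\longrightarrow-\Big(\int_0^\infty\phi\Big)\int(\chi f_1)(z,-q(z))\,dz\ne0 .$$
Take $\lambda=c'/\varepsilon$ with $c'$ small, and then take $\varepsilon_0$ small. The Cauchy–Schwarz inequality gives $|\int F\psi_\lambda|\ge c$. Hence $c\le CD^{2d}\lambda^{-s}\sum_j|c_j|$, which proves (i).

### C.2 Part (ii)

Define $\Delta F(x)=\sum_{\iota\in\{0,1\}^d}(-1)^{\iota_1+\dots+\iota_d}F(x+h\iota)$. We claim that every rule, viewed on $\mathbb R^d$, satisfies
$$|\{x\in\Omega:\Delta\mathbf 1_P(x)\ne0\}|\le Ch^m. \tag{6}$$

Write $P=\bigcap_SP_S$, where $S$ runs over the $k$-element sets of coordinates and $P_S$ is a convex set that depends only on the coordinates in $S$. Suppose $\Delta\mathbf 1_P(x)\ne0$. Then for every $i$ there are $S\ni i$ and $\iota$ with
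$$\mathbf 1_{P_S}(x+h\iota)\ne\mathbf 1_{P_S}(x+h\iota+he_i). \tag{7}$$
Since $(m-1)k<d$, we can successively choose $m$ such triples $(i_l,S_l,\iota_l)$ with $i_l\notin S_1\cup\dots\cup S_{l-1}$.

The number of possible sequences of triples depends only on $d$. Fix one. The $l$-th condition (7) involves only coordinates in $S_l$. Given the other coordinates, convexity confines $x_{i_l}$ to a set of length at most $2h$. Integrating over $x_{i_m},x_{i_{m-1}},\dots,x_{i_1}$, in that order, proves (6).

Now construct the patch of Appendix B.2 with $V$ the set of unit vectors that have no zero entry. After reflecting coordinates, $\partial_iG\ge\eta_0$ on $U$ for all $i$. Let $S^*$ be the part of $\{-\eta_0h<G\le0\}$ in a small fixed ball about $x_0$. For small $h$ we have $|S^*|\ge ch$. If $x\in S^*$, then $x\in K$ and $x+h\iota\notin K$ for all $\iota\ne0$. Thus $|\Delta f(x)|=|f_1(x)|+O(h)\ge c$.

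If $J\le c_3h^{1-m}$ with $c_3$ small, (6) shows that $\Delta F=0$ on at least half of $S^*$. Then
$$\|F-f\|^2\ge4^{-d}\int_{S^*}|\Delta(F-f)|^2\ge c_4h .$$
Taking $h=2\varepsilon/c_4$ gives a contradiction, which proves (ii).

### C.3 Part (iii)

Let $K=\{|x-y|\le R\}$. Divide the coordinates into $m$ groups of size at most two. For a group of size two, let $\rho_j(x)$ be the squared gauge of a regular $(\lceil\delta^{-1/2}\rceil+2)$-gon inscribed in the unit circle, evaluated at those coordinates of $x-y$. For a single coordinate, use its square.

Then $\sum_j\rho_j=|x-y|^2+O(\delta)$ on $\Omega$, and each sublevel set of $\rho_j$ defines a rule of length $O(\delta^{-1/2})$. Put
$$F=\sum_{a}\mathbf 1\Big\{\rho_m\le R^2-\sum_{j<m}a_j\Big\}\prod_{j<m}\big(\mathbf 1\{\rho_j<a_j+\delta\}-\mathbf 1\{\rho_j<a_j\}\big),$$
where $a_1,\dots,a_{m-1}$ run over the nonnegative multiples of $\delta$ with sum at most $R^2$.

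This is the indicator of $\{\sum_{j<m}\delta\lfloor\rho_j/\delta\rfloor+\rho_m\le R^2\}$, so it equals $\mathbf 1_K$ outside a shell of volume $O(\delta)$. Expanding the products gives $O(\delta^{1-m})$ rules with weights $\pm1$. Take $\delta=c\varepsilon$. ∎

## D Proof of Theorem 3

Split $\Omega$ into dyadic cubes of side $h$. At the centre of each, write $\nabla f=g_1+\dots+g_m$ as in (R1). Bisect the range of each $g_j\cdot x$ on the cube into pieces of length at most $h^2$. By Taylor's theorem, $f$ oscillates by $O(h^2)$ on each of the $O(h^{-d-m})$ leaves. This gives the upper bound.

For the lower bound, assume that the extremum is a minimum. Near it the Hessian is positive definite, and $\nabla f$ takes all values in a neighbourhood of $0$. By (R2) there is a closed ball $U$ on which $\nabla^2f\succeq\kappa I$ and $\operatorname{dist}(\nabla f,\Sigma_{m-1})\ge\eta_0$.

Let $\|T-f\|\le\delta$ and $h=\delta\sqrt{2/|U|}$. By Chebyshev's inequality, $|T-f|<h$ on at least half of $U$. Apply Lemma 1, with $G=f$, to a leaf $P$ that meets $U$ and has value $a$. Its share of this set has volume at most $v(a+h)-v(a-h)$.

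If $a+h-t_0\ge8dh$, Lemma 1(c) bounds that volume by
$$\frac{2dh}{a+h-t_0}\,v(a+h)\le\tfrac14|P\cap U| .$$
Otherwise the share lies in a cap of height $8dh$. If $x^*\in\partial U$, this cap is within distance $C\sqrt h$ of $\partial U$. If not, it has volume $O(h^{(d+m)/2})$. Summing over leaves,
$$\tfrac12|U|\le\tfrac14|U|+C\sqrt h+C|T|h^{(d+m)/2}.$$
For small $\delta$ this is the required bound. ∎

## E Proof of Theorem 4

We may assume that $n$ is large. Since $k<d$, we have $m\ge2$. Each entry of $(a_Q,b_Q)$ therefore has variance at most $C/(nh^d)\le Ch^m\le Ch^2$.

*Size.* Call $Q$ *near* if the ball of radius $\sqrt d\,h$ about $y_Q$ meets $\partial K\cup\partial\Omega$. There are $O(h^{1-d})$ near cubes. For any other cube, $f$ is Lipschitz on this ball and $\int\nabla p=0$, so $|\mathbb Ea_Q|\le Ch$. Hence $\mathbb E|a_Q|^2\le Ch^2$, and $Q$ is refined with probability $O(h)$. The expected number of refined cubes is thus $O(h^{1-d})$. By Lemma 2,
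$$\mathbb E|\widehat T_n|\le h^{-d}+Ch^{1-d}h^{1-m}\le Ch^{-2s}.$$

*Approximation.* Let $\bar f$ be the $L^2$ projection of $f$ onto the functions that are constant on each leaf. Cubes that miss $\partial K$ contribute $O(h^2)$ in total to $\|\bar f-f\|^2$.

Suppose that $Q$ contains $y\in\partial K$, with outer normal $\nu$. Put $t=\nu\cdot(y-y_Q)/h$, so that $|t|\le\sqrt d/2$. On the support of $p$, the function $f$ differs from $f_0(y)+f_1(y)\mathbf 1\{\nu\cdot u\le t\}$ by $O(h)$ in $L^1(du)$. Both $\nabla p$ and $\operatorname{div}(up)$ are bounded and integrate to zero. The divergence theorem gives
$$\int_{\nu\cdot u\le t}\nabla p=H\nu,\qquad\int_{\nu\cdot u\le t}\operatorname{div}(up)=Ht,\qquad H=\int_{\nu\cdot u=t}p\ge c .$$
Consequently
$$(a_Q,b_Q)=\theta(\nu,t)+e_Q,\qquad\theta=f_1(y)H,\quad|\theta|\ge c,\quad\mathbb E|e_Q|^2\le Ch^2 .$$

If $|e_Q|\le|\theta|/2$, then $Q$ is refined, and $a_Q\cdot u-b_Q=\theta(\nu\cdot u-t)+O(|e_Q|)$ on $Q$. Each leaf then lies on one side of $\{\nu\cdot u=t\}$, up to a slab of width $O(h+|e_Q|)$ in the variable $u$. Comparing $\bar f$ with the two values used in Appendix B.1 gives
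$$\int_Q(\bar f-f)^2\le Ch^d(h+|e_Q|).$$
This bound is trivial if $|e_Q|>|\theta|/2$. Taking expectations and summing over the $O(h^{1-d})$ cubes yields $\mathbb E\|\bar f-f\|^2\le Ch^2$.

*Estimation.* Condition on the partition and put $n_2=n-n_1$. A leaf $P$ receives $N_P\sim\operatorname{Bin}(n_2,|P|)$ points. Given $N_P\ge1$, its mean label is unbiased for the value of $\bar f$ on $P$, with variance at most $C/N_P$. Also
$$|P|\,\mathbb E\big[\mathbf 1\{N_P\ge1\}/N_P\big]\le2/n_2,\qquad|P|\,\mathbb P(N_P=0)\le1/n_2 .$$
Thus $\mathbb E\|\widehat T_n-\bar f\|^2\le C\,\mathbb E|\widehat T_n|/n\le Ch^2$, because $n\asymp h^{-2s-2}$. Both stated bounds follow.

Each datapoint updates $O(1)$ sums in Step 2, or follows one path of length $O(\log n)$ in Step 4. Building and storing the tree costs $O(|\widehat T_n|)$, which is $o(n)$ in expectation. ∎

## F Proof of Theorem 5

Put $\gamma=s/(s+1)=1-2/(d+m)$.

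*A description of the prior.* Restrict $\Lambda_k$ to $|t|\le2\sqrt d$, and let $L$ be its total mass. Split every block at rate $L$ by an independent hyperplane from the normalized measure, allowing a child to be empty. By Poisson thinning, the nonempty blocks follow the process of Section 2.

The shape of this enlarged tree is a Yule tree, independent of the hyperplanes. Its number of leaves is geometric with parameter $e^{-L\tau}$. Given that there are $N$ leaves, all $(N-1)!$ splitting histories are equally likely, so each ordered shape has probability at least $1/(N-1)!$.

*Prior mass.* Take $T^*$ from Theorem 1(i) with $\varepsilon=n^{-1/(s+1)}$, omitting trivial cuts. It has $N\le Cn^\gamma$ leaves. Let $\mathcal E$ be the event that:

- the first tree has the shape of $T^*$;
- each of its cut parameters $(u,t)$ and leaf values is within $n^{-2}$ of the corresponding one in $T^*$;
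- every other tree has one leaf, with value in $[-n^{-2},n^{-2}]$.

Each condition on a parameter has probability at least $n^{-C}$, so $\Pi(\mathcal E)\ge\exp(-CN\log n)$. On $\mathcal E$, the first tree routes a point differently from $T^*$ only if the point is within $Cn^{-2}$ of a cutting hyperplane of $T^*$. Such points have volume $O(Nn^{-2})$. Hence the sum $F$ of the trees satisfies $\|F-f\|^2\le C\varepsilon$ on $\mathcal E$.

Let $\ell_n(F)$ be the likelihood ratio of $F$ to $f$, and let $Z_n=\int\ell_n\,d\Pi$. We have $\mathbb E\ell_n(F)=1$ and $\mathbb E[-\log\ell_n(F)]=n\|F-f\|^2/(2\sigma^2)$. Restricting the integral to $\mathcal E$ and applying Jensen's inequality gives
$$\mathbb E[-\log Z_n]\le-\log\Pi(\mathcal E)+Cn\varepsilon\le Cn^\gamma\log n. \tag{8}$$

*Upper bound.* By the chain rule, the left side of (8) is the sum over $i<n$ of the expected Kullback–Leibler divergences from $\mathcal N(f(X_{i+1}),\sigma^2)$ to the posterior predictive law at $X_{i+1}$. That law has mean $\widehat f_i(X_{i+1})$. By Hoeffding's lemma it is sub-Gaussian, with variance proxy $\sigma^2+M^2B^2$. The Donsker–Varadhan formula, applied to linear functions, bounds each divergence below by
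$$\frac{(\widehat f_i(X_{i+1})-f(X_{i+1}))^2}{2(\sigma^2+M^2B^2)} .$$
So (8) gives $R_n\le Cn^\gamma\log n$.

*Lower bound.* Let $N_{\rm tot}$ be the total number of leaves in the $M$ trees, and let $\bar N_n$ be its posterior mean. The geometric tails give $\int e^{aN_{\rm tot}}d\Pi<\infty$ for some $a>0$. By Jensen's inequality,
$$a\bar N_n\le\log\int e^{aN_{\rm tot}}\ell_n\,d\Pi-\log Z_n .$$
Take expectations, and use Jensen's inequality again together with (8). This gives $\mathbb E\bar N_n\le Cn^\gamma\log n$.

Draw the $M$ trees from the posterior, choose one uniformly, and multiply its values by $M$. This exhibits $\widehat f_n$ as an $MB$-bounded forest of size $\bar N_n/M$. Theorem 1(ii) gives $\|\widehat f_n-f\|^2\ge c\bar N_n^{-1/s}$ for every dataset. Since $x\mapsto x^{-1/s}$ is convex and $s\ge1/2$,
$$\mathbb E\|\widehat f_n-f\|^2\ge c\,(n^\gamma\log n)^{-1/s}\ge c\,n^{\gamma-1}(\log n)^{-2}.$$
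Summing over time proves the lower bound. ∎

## G Proof of Proposition 1

Let $K_0$ be the ball of radius $1/10$ about the origin. The Fourier transform of its indicator is bounded by $C|\xi|^{-(d+1)/2}$, and has the Bessel asymptotics
$$c|\xi|^{-(d+1)/2}\big(\cos(|\xi|/10-(d+1)\pi/4)+O(1/|\xi|)\big).$$
Take a nonzero real even $\varphi_0\in C_c^\infty$, and define $\varphi\in C_c^\infty$ by $\widehat\varphi(\xi)=|\xi|^{2d}\widehat\varphi_0(\xi)^2\ge0$. Put
$$\psi=h^{-1-d}\,\mathbf 1_{K_0}*\varphi(\cdot/h),\qquad \Psi=\psi*\mathbf 1_{K_0}.$$
For small $h$, the function $\psi$ is supported in the ball of radius $1/5$. Plancherel's theorem and Fourier inversion, after rescaling $\xi$ by $h$, give
$$\int\psi^2\le C/h,\qquad\int\Psi^2\le Ch^d,\qquad\Psi(0)\ge c .$$

Let $b(x,y)=\sum_iw_i(x)\mathbf 1_{K_0}(X_i-y)-\mathbf 1_{K_0}(x-y)$. The risk for the ball centred at $y$ equals
$$\mathbb E\int_\Omega\Big(b(x,y)^2+\sigma^2\sum_iw_i(x)^2\Big)dx .$$
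Let $R$ be its supremum over $y\in[1/5,4/5]^d$. For $x\in[2/5,3/5]^d$,
$$\Psi(0)=\sum_iw_i(x)\Psi(X_i-x)-\int\psi(y-x)\,b(x,y)\,dy,$$
and only centres $y\in[1/5,4/5]^d$ occur in the integral. Integrate over these $x$, take expectations and apply the Cauchy–Schwarz inequality. This gives
$$c\le C\sqrt{Rnh^d}+C\sqrt{R/h}.$$
The choice $h=n^{-1/(d+1)}$ yields $R\ge cn^{-1/(d+1)}$. ∎
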